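# Regularized Quantile Regression Cannot Avoid Both Quantile Crossing and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional distribution can be estimated by following the solution path of a regularized quantile regression over all quantile orders. The estimate is a distribution function only if the fitted curves do not cross. In this paper we determine which regularizers guarantee this, and what the guarantee costs. We show that a regularizer, convex or not, never produces crossing if and only if it is submodular. This is also equivalent to the path having exactly $2n$ events on every sample of size $n$. We then show that all such regularizers suffer from the curse of dimensionality. With polynomially many observations and tuning candidates, they asymptotically do no better than a constant in estimating a high-dimensional linear function. In fixed dimension $d$, their optimal uniform error is $n^{-\min\{2/(d+4),\,1/d\}}$ up to logarithmic factors. The lower bound holds already in a parametric model, and a kernel attains it over all twice differentiable quantile functions.

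## 1 Introduction

Quantile regression describes how the distribution of a scalar output $y$ depends on an input $x\in\mathcal X$. Given a training set $\{(x_i,y_i)\}_{i=1}^n$ and an order $\tau\in(0,1)$, one solves

$$\min_f\ \sum_{i=1}^n\psi_\tau(y_i-f(x_i))+\lambda R(f),\qquad \psi_\tau(r)=\max\{\tau r,(\tau-1)r\},\tag{1}$$

where $R$ is a regularizer and $\lambda>0$. Linear quantile regression (Koenker and Bassett, 1978) and kernel quantile regression (KQR; Takeuchi et al., 2006) both have this form.

Takeuchi, Nomura and Kanamori (2009) computed the KQR solution for all $\tau$ by path-following, and turned the path into a conditional density estimate. Earlier estimators were weighted local averages (Hyndman et al., 1996; Hall et al., 1999). With nonnegative weights these always give a valid distribution, but they break down as the input dimension grows. The KQR path handles high-dimensional inputs. However, its curves can cross, so the estimated distribution function needs repair. Its number of events, which determines the running time, was only conjectured to be $O(n)$. It is natural to ask whether a better kernel, or a regularizer of another kind, would combine the merits of the two approaches.

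Most remedies for crossing leave the framework (1). They couple the quantile orders (He, 1997; Takeuchi et al., 2006; Bondell et al., 2010) or sort the fitted values afterwards (Chernozhukov et al., 2010). A few regularizers need no remedy. Examples are the isotonic constraint (Mösching and Dümbgen, 2020) and univariate total variation (Ghoshal and Chatterjee, 2026). These regularizers are *submodular*, and the theory of Topkis (1978) shows that submodularity is sufficient to prevent crossing.

In this paper we show that submodularity is also necessary, and we determine its statistical cost.

* **Characterization.** A regularizer never produces crossing if and only if it is submodular, and if and only if its path always has $2n$ events (Theorem 1). No convexity is assumed. On inputs of dimension two or more, no continuous strictly positive definite kernel qualifies (Theorem 2).
* **High dimension.** Suppose that one of $M$ non-crossing regularizers is selected, by cross-validation or even by an oracle. Learning a linear function of $d$ variables then requires $\log(2n)\log(2M)\gtrsim d$, even without noise (Theorem 3).
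* **Fixed dimension.** The best uniform error attainable by a non-crossing regularizer is $n^{-\min\{2/(d+4),1/d\}}$, up to logarithms (Theorem 4). Smoothness beyond two derivatives does not help. For $d\ge5$, even two derivatives cannot be fully used.

Thus any estimator of the form (1) that escapes the curse of dimensionality must cross on some data.

Several of our arguments have precedents. The equivalence between submodular convex energies and order-preserving resolvents belongs to the theory of Dirichlet forms (Beurling and Deny, 1958; Cipriani and Grillo, 2003). Cottle (1972) and Milgrom and Shannon (1994) give related converses in parametric optimization. The new step in Theorem 1 is that monotonicity in the single parameter $\tau$ already forces this structure. The exponent $2/(d+4)$ is a nonlinear statistical form of the saturation of positive operators (Korovkin, 1960). The exponent $1/d$ comes from adapting an argument of Razborov (1992) in circuit complexity. A change of behavior at $d=4$ appears in the upper bounds of Green et al. (2021) for Laplacian smoothing. To our knowledge, lower bounds covering all non-crossing regularizers are new.

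Section 2 fixes the setting. Section 3 characterizes non-crossing paths, and section 4 studies their estimation error. Section 5 discusses the scope of the results. All proofs are in appendix A.

## 2 Regularized Quantile Regression

Let $\mathcal X$ be any set. A *regularizer* is a map $R:\mathbb R^{\mathcal X}\to[0,\infty]$ that is lower semicontinuous for the topology of pointwise convergence and leaves the intercept unpenalized:

$$R(0)=0,\qquad R(f+c)=R(f)\quad\text{for all }c\in\mathbb R.\tag{2}$$

For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, KQR uses

$$R_K(f)=\tfrac12\inf\{\|g\|_{\mathcal H}^2 : g\in\mathcal H,\ f-g\text{ is constant}\}.$$

The definition also covers linear models, the lasso, and monotonicity, convexity and Lipschitz constraints. It covers weight decay on a fixed neural network with continuous activations and a free output bias.

Training inputs may be repeated. A *path* is a choice of a global minimizer $f_\tau$ of (1) for each $\tau\in(0,1)$, with the training set and $\lambda$ fixed. We call $R$ **non-crossing** if, for every training set and every $\lambda>0$, there is a path such that $f_\tau(x)$ is nondecreasing in $\tau$ for every $x\in\mathcal X$.

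An *event* occurs when a training point arrives at the fitted curve or leaves it. Formally, put $s_i(\tau)=\operatorname{sign}(f_\tau(x_i)-y_i)$, with $s_i(0)=-1$ and $s_i(1)=1$. The number of events is the sum of the total variations of $s_1,\dots,s_n$. It is at least $2n$, with equality exactly when every $s_i$ is nondecreasing.

Write $f\wedge g$ and $f\vee g$ for the pointwise minimum and maximum. We call $R$ **submodular** if

$$R(f\wedge g)+R(f\vee g)\le R(f)+R(g)\quad\text{for all }f,g.\tag{3}$$

Since $R\ge0$, each of $R(f\wedge g)$ and $R(f\vee g)$ is then at most $R(f)+R(g)$. In particular, clipping a function to an interval does not increase $R$.

## 3 Non-Crossing Solution Paths

### 3.1 Monotonicity of the solution

We first record the known direction, which is a case of Topkis's monotonicity theorem.

**Lemma 1.** *Let $R$ be submodular. Among the minimizers of (1) with values in $[\min_i y_i,\max_i y_i]$ there is a least one, denoted by $\hat f_\tau(\cdot\,;\boldsymbol y)$. With the inputs and $\lambda$ fixed, the following hold at every $x\in\mathcal X$.*

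1. *$\hat f_\tau(x;\boldsymbol y)$ is nondecreasing in $\tau$ and in each $y_i$.*
2. *$\hat f_\tau(x;\boldsymbol y+c\mathbf 1)=\hat f_\tau(x;\boldsymbol y)+c$.*
3. *$|\hat f_\tau(x;\boldsymbol y)-\hat f_\tau(x;\boldsymbol y')|\le\max_i|y_i-y_i'|$.*

The proof is given in A.1. We call $\hat f_\tau$ *the fit*. If (1) has a unique minimizer, that minimizer is the fit. Otherwise we use this rule to break ties.

### 3.2 Which regularizers never cross

**Theorem 1.** *For any regularizer $R$, the following are equivalent.*

*(a) $R$ is non-crossing.*

*(b) For every $n$, every training set of size $n$ and every $\lambda>0$, there is a path with exactly $2n$ events.*

*(c) $R$ is submodular.*

The proof is given in A.2. Its idea is to place a long, fine grid of outputs at each of finitely many inputs. Problem (1) then approximates a penalized least squares problem. A small increase in $\tau$ moves the least squares targets in a direction determined by the lengths of the grids, and this direction can be any positive vector. Monotonicity in $\tau$ therefore implies monotonicity in all the targets, which forces (3).

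### 3.3 Which kernels never cross

Let $K$ be strictly positive definite. For a finite set $S\subset\mathcal X$ with kernel matrix $K_S$, minimizing over the intercept gives

$$\min\{R_K(f):f|_S=v\}=\tfrac12v^\top L_Sv,\qquad L_S=K_S^{-1}-\frac{K_S^{-1}\mathbf 1\mathbf 1^\top K_S^{-1}}{\mathbf 1^\top K_S^{-1}\mathbf 1}.\tag{4}$$

The rows of $L_S$ sum to zero. Hence $L_S$ is the Laplacian of a weighted graph exactly when its off-diagonal entries are nonpositive.

**Theorem 2.** *Let $K$ be strictly positive definite.*

*(a) $R_K$ is non-crossing if and only if every $L_S$ is a graph Laplacian.*

*(b) If this condition fails, then for any prescribed $\tau<\tau'$ there is a training set on which the solutions at these two orders cross for all small $\lambda$.*

*(c) The condition fails whenever $K$ is continuous and $\mathcal X$ contains a homeomorphic copy of a two-dimensional disk.*

The proof is given in A.3. The kernel $\exp(-|x-x'|)$ on the line satisfies the condition, because $K_S^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. For every kernel satisfying it, the conjectured linear bound on the number of events holds on all data, with constant 2. By part (c), the Gaussian, Laplace and Matérn kernels all cross on $\mathbb R^d$ for $d\ge2$.

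## 4 Non-crossing paths and estimation error

By Theorem 1, every non-crossing regularizer has the properties in Lemma 1. We now derive their statistical consequences. In the lower bounds, $R$ and $\lambda$ may depend on $n$ and on the training inputs, so penalties built from a neighborhood graph are included. Fits are assumed to be measurable in the data and in $x$.

### 4.1 High-dimensional inputs

Let $\mathcal X$ be the ball of radius $\sqrt d$ in $\mathbb R^d$, and let $\sigma$ be the uniform distribution on its boundary sphere. A linear function $x\mapsto w^\top x$ has norm $|w|$ in $L^2(\sigma)$.

**Theorem 3.** *Fix any $x_1,\dots,x_n\in\mathcal X$. Let $y_i=w^\top x_i+e_i$, where $w\sim N(0,I_d/d)$ and the noise vector $(e_i)$ is arbitrary but independent of $w$. Let $\hat f^1,\dots,\hat f^M$ be the fits of any $M$ non-crossing regularizers, each with its own $\lambda$ and $\tau$. Then*

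$$E\,\min_{1\le j\le M}\ \min_{b\in\mathbb R}\ \big\|\hat f^j(x)-b-w^\top x\big\|_{L^2(\sigma)}\ \ge\ 1-5\left(\frac{\log(2M)\log(2n)}{d}\right)^{1/4}.$$

The proof is given in A.4. A constant estimator has error $E|w|\le1$. If $n$ and $M$ grow polynomially in $d$, the best candidate is therefore asymptotically no better than a constant. The minimum over $j$ is inside the expectation, so the bound covers every data-driven selection rule. For a fixed tuning grid, halving the trivial error requires $n\ge e^{\Omega(d)}$. By contrast, in the noiseless case linear quantile regression recovers $w$ exactly from $d+1$ affinely independent inputs.

### 4.2 The optimal rate in fixed dimension

To avoid boundary effects, let $\mathcal X=\mathbb R^d/\mathbb Z^d$. Fix $d$ and $\tau$, write $q(x)$ for the true conditional $\tau$-quantile, and put

$$r_n=n^{-\min\{2/(d+4),\ 1/d\}}.$$

For the lower bound we use the linear model

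$$y_i=\theta^\top\phi(x_i)+e_i,\qquad \phi(x)=\big(\cos2\pi x^{(k)},\ \sin2\pi x^{(k)}\big)_{k=1}^d,\qquad\theta\in[-2,2]^{2d}.\tag{5}$$

Here $x^{(k)}$ is the $k$-th coordinate, the $x_i$ are uniform, the $e_i$ are standard normal, and all are independent.

For the upper bound we use i.i.d. observations from a nonparametric class $\mathcal P_A$. A distribution belongs to $\mathcal P_A$ if:

* the density of $x$ lies between $1/A$ and $A$, and $Ey^2\le A$;
* $q$ is twice differentiable, and $q$ and its partial derivatives up to order two are bounded by $A$;
* the conditional density of $y$ is at least $1/A$ on $[q(x)-1/A,\,q(x)+1/A]$.

For large $A$, this class contains model (5).

**Theorem 4.** *There are constants $c=c(d,\tau)>0$ and $C=C(d,A)$ such that the following hold for all sufficiently large $n$.*

*(a) For every non-crossing regularizer and every $\lambda$, in model (5),*

$$\sup_\theta\ E\,\frac1n\sum_{i=1}^n|\hat f_\tau(x_i)-q(x_i)|\ \ge\ c\max\left\{n^{-2/(d+4)},\ \frac{n^{-1/d}}{\log n}\right\}.$$

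*Also, $\sup_\theta E\int|\hat f_\tau-q|\,dx\ge c\,n^{-2/(d+4)}$.*

*(b) There are a positive semidefinite kernel $K$ and a value of $\lambda$, depending only on $n$ and $d$, such that $R_K$ is non-crossing and*

$$\sup_{\mathcal P_A}\ E\,\|\hat f_\tau-q\|_\infty\le C\,r_n\log n.$$

The proof is given in A.7 and A.8. Up to logarithms, $r_n$ is thus the optimal rate among non-crossing regularizers on every class between (5) and $\mathcal P_A$. This holds for the uniform error and for the mean error at the training inputs. Without the restriction, the rate is $n^{-1/2}$ in model (5). For twice differentiable functions, the classical rate is $n^{-2/(d+4)}$ up to logarithms (Stone, 1982), which is polynomially faster than $r_n$ when $d\ge5$.

The term $n^{-1/d}$ uses the inequality (3) itself, and not only the monotonicity in Lemma 1. It rests on two lemmas. The first says that a function can be estimated accurately only if its fit has a small penalty.

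**Lemma 2.** *Let $R$ be submodular and let $u:\mathcal X\to[-1,1]$. Let $y_i=t\,u(x_i)+e_i$, where the $e_i$ are i.i.d. normal with variance one and $\tau$-quantile zero, independent of the inputs. Suppose that*

$$E\sum_i|\hat f_\tau(x_i)-t\,u(x_i)|\le\varepsilon n\quad\text{for all }t\in[0,1].$$

*Then the fit at $t=1$ satisfies $E\,\lambda R(\hat f_\tau)\le C_\tau\varepsilon n$.*

The proof is given in A.5. The second lemma says that if a few functions with small penalty distinguish many points, then random values at those points can be fitted with small penalty. It is a real-valued version of the theorem of Razborov (1992), and uses his induction.

**Lemma 3.** *Let $R$ be submodular, $G\subset\mathcal X$ and $\delta>0$. Let $(a_l,b_l)$, $l=1,\dots,p$, be pairs of functions. Suppose that at each $x\in G$, one of $a_l(x),b_l(x)$ is at least $\delta$ and the other is at most $-\delta$. Put $\omega(x)=(\operatorname{sign}a_l(x))_{l=1}^p$. Let $\xi_\omega$, $\omega\in\{\pm1\}^p$, be i.i.d. with values in $\{\pm\delta\}$. Then there is a function $F:\mathcal X\to[-\delta,\delta]$, determined by $\xi$, such that*

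$$F(x)=\xi_{\omega(x)}\ \text{ on }G,\qquad E\,R(F)\le\frac12\sum_{l=1}^p\{R(a_l)+R(b_l)\}.$$

The proof is given in A.6. From accurate fits in model (5) we construct $O(\log n)$ pairs that distinguish a constant fraction of the training inputs, with $\delta\asymp n^{-1/d}$. If the error were much smaller than $\delta/\log n$, fitting the signs of the noise at amplitude $\delta$ would give a lower value of (1) than the minimum.

## 5 Conclusions

We have characterized the regularizers whose quantile path always defines a valid conditional distribution. They are the submodular ones, and they are also those whose paths always have the fewest possible events. They pay for this with exponential sample complexity in high dimension and with the rate $r_n$ in fixed dimension. Allowing arbitrary nonconvex regularizers does not improve this exponent over what a kernel achieves. The crossing of the KQR path therefore cannot be removed by changing the regularizer without losing the method's advantage on high-dimensional inputs.

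The results concern one regularizer applied separately at each order, with a guarantee over all training sets and all $\lambda$. They place no limit on methods that couple the orders or sort the fitted curves. They show that some departure from (1) is needed if guaranteed monotonicity and high-dimensional accuracy are both required.

Two questions remain open. For $d\ge5$, Theorem 4 places the optimal integrated error $\int|\hat f_\tau-q|\,dx$ only between $n^{-2/(d+4)}$ and $n^{-1/d}\log n$. We also do not know whether $\log(2M)\log(2n)$ gives the correct dependence on the number of candidates in Theorem 3.

## A Proofs

### A.1 Proof of Lemma 1

Let $J$ be the objective in (1) and let $I=[\min_i y_i,\max_i y_i]$. Clipping to $I$ increases neither the loss nor $R$. The set $I^{\mathcal X}$ is compact and $J$ is lower semicontinuous. So the global minimizers lying in $I^{\mathcal X}$ form a nonempty compact set.

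Let $J'$ be the objective for $\tau'\ge\tau$ and $\boldsymbol y'\ge\boldsymbol y$. The function $t\mapsto\psi_\tau(y_i-t)-\psi_{\tau'}(y_i'-t)$ is nondecreasing. Together with (3), this gives

$$J(f\wedge f')+J'(f\vee f')\le J(f)+J'(f').$$

Hence, if $f$ minimizes $J$ and $f'$ minimizes $J'$, then $f\wedge f'$ minimizes $J$.

Taking $J'=J$ shows that the compact set above is closed under $\wedge$. By the finite intersection property it has a least element. Now let $f$ and $f'$ be the fits for $J$ and $J'$. Then $f\wedge f'$ minimizes $J$ and has values in $I$, so $f\le f\wedge f'\le f'$. This proves part 1. Part 2 follows from (2). Part 3 follows from parts 1 and 2, because $\boldsymbol y\le\boldsymbol y'+\|\boldsymbol y-\boldsymbol y'\|_\infty\mathbf 1$ for any two output vectors (cf. Crandall and Tartar, 1980). □

### A.2 Proof of Theorem 1

Lemma 1 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b). For a finite set $S\subset\mathcal X$ and $\kappa>0$, define

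$$W(v)=W_{S,\kappa}(v)=\inf_f\Big\{R(f)+\frac\kappa2\big|f|_S-v\big|^2\Big\},\qquad v\in\mathbb R^S.$$

*Step 1: minimizing sequences.* The function $W(v)-\kappa|v|^2/2$ is finite and is an infimum of affine functions. Thus $W$ is locally Lipschitz and differentiable almost everywhere. The restrictions to $S$ of a minimizing sequence at $v$ are bounded. Any limit point $p$ of them satisfies

$$W(v')\le W(v)+\frac\kappa2\big(|p-v'|^2-|p-v|^2\big)\quad\text{for all }v'.$$

At a point of differentiability this forces $p=p(v):=v-\nabla W(v)/\kappa$. So at such a point, every minimizing sequence converges on $S$ to $p(v)$.

*Step 2: $p$ is monotone.* Let $v,v'$ be points of differentiability with $v_x<v'_x$ for all $x\in S$. For small $\gamma>0$, take the training set that has at each $x\in S$ the outputs

$$v_x+\gamma j,\qquad j\in\mathbb Z,\quad |j|\le m_x:=\big\lceil(v'_x-v_x)/(2\gamma^2)\big\rceil.$$

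Take $\lambda=1/(\kappa\gamma)$, and let $f^\gamma_\tau$ be a path given by (b). After division by $\lambda$, the objective is

$$R(f)+\kappa\sum_{x\in S}h_x(f(x)),\qquad h_x(t)=\gamma\sum_{|j|\le m_x}\psi_\tau(v_x+\gamma j-t).$$

For $|t-v_x|\le\gamma m_x$, counting the outputs below $t$ gives, at almost every such $t$,

$$h_x'(t)=t-v_x-\gamma(\tau-\tfrac12)(2m_x+1)+O(\gamma).$$

This equals $t-v_x+O(\gamma)$ at $\tau=1/2$, and $t-v'_x+O(\gamma)$ at $\tau=1/2+\gamma$. Moreover $\gamma m_x\to\infty$ as $\gamma\to0$. After subtracting constants, $h_x$ therefore converges locally uniformly to $(t-v_x)^2/2$ in the first case and to $(t-v'_x)^2/2$ in the second.

By convexity, the $h_x$ are uniformly coercive for small $\gamma$. Comparison with $f=0$ shows that the minimizers stay bounded on $S$. Hence they form minimizing sequences for $W(v)$ and $W(v')$, and Step 1 gives

$$f^\gamma_{1/2}|_S\to p(v),\qquad f^\gamma_{1/2+\gamma}|_S\to p(v').$$

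Suppose $p_x(v)>p_x(v')$ for some $x$. For small $\gamma$, some output at $x$ then lies strictly between the two fitted values. Its sign $s_i$ falls from $1$ to $-1$, contradicting (b). Thus $p(v)\le p(v')$.

*Step 3: $W$ is submodular.* Convolve $W$ and $p$ with a smooth, compactly supported probability density, obtaining $\tilde W$ and $\tilde p$. By Step 2 and continuity, $\tilde p$ is nondecreasing in every coordinate. For $x\ne x'$,

$$\partial_x\partial_{x'}\tilde W=-\kappa\,\partial_{x'}\tilde p_x\le0.$$

So $\tilde W$ is submodular on $\mathbb R^S$. Shrinking the support of the density to the origin shows that $W$ is submodular.

*Step 4: passage to $R$.* The quantity $W_{S,\kappa}(f|_S)$ is at most $R(f)$ and is nondecreasing in $S$ and $\kappa$. If $r<R(f)$, lower semicontinuity gives a finite $S$ and $\delta>0$ such that $R(g)>r$ whenever $|g|_S-f|_S|<\delta$. Then $W_{S,\kappa}(f|_S)\ge\min\{r,\kappa\delta^2/2\}$. Thus $W_{S,\kappa}(f|_S)$ increases to $R(f)$, and (3) follows from Step 3. □

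### A.3 Proof of Theorem 2

(a) If $R_K$ is submodular, applying (3) to minimal interpolants shows that each quadratic form in (4) is submodular. Conversely, the minimal interpolants of $f|_S$ converge pointwise to $f$ as $S$ increases. By lower semicontinuity, $R_K(f)$ is the increasing limit of the forms in (4), so it is submodular if they all are. A quadratic form is submodular exactly when its off-diagonal coefficients are nonpositive. Now apply Theorem 1.

(b) Let $L=L_S$ have $L_{zz'}>0$ for some $z\ne z'$. Put one output equal to $0$ at each point of $S\setminus\{z,z'\}$. At $z'$ put outputs $0$ and $1$, with the proportion of zeros strictly between $\tau$ and $\tau'$. At order $\tau$, the unique solution is $f=0$.

At order $\tau'$, as $\lambda\to0$, the fitted values tend to $1$ at $z'$ and to $0$ at the other training inputs. Every solution is the minimal interpolant of its fitted values. By (4), its value at $z$ tends to $-L_{zz'}/L_{zz}<0$.

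(c) Suppose every $L_S$ is a Laplacian, and identify the disk with the closed unit disk $D\subset\mathbb R^2$. Take increasing finite sets $S_k$ with dense union in $D$, and define

$$\mathcal E(f)=\lim_k f|_{S_k}^\top L_{S_k}f|_{S_k}.$$

The limit is nondecreasing. Let $\rho$ be the maximum of $K(x,x)+K(x',x')-2K(x,x')$ on $D\times D$. For continuous $f$, the reproducing property and density give

$$(f(x)-f(x'))^2\le\rho\,\mathcal E(f),\qquad x,x'\in D.\tag{6}$$

The functions with finite $R_K$ form a vector lattice of continuous functions that contains the constants and separates points. By the Stone–Weierstrass theorem, two of them give a map $u=(u_1,u_2)$ with $|u(x)-x|\le1/4$ on $D$. Brouwer's theorem, applied to $x\mapsto x-u(x)+z$, shows that $u(D)$ contains every $z$ with $|z|\le1/2$.

For any $\varepsilon>0$, a truncated logarithm gives a Lipschitz function $\chi$ on $\mathbb R^2$ with $\chi(0)=1$, $\chi(z)=0$ for $|z|\ge1/4$, and $\int|\nabla\chi|^2\le\varepsilon$. For $|z|\le1/2$, the function $\chi(u-z)$ takes the value $1$ on $D$ and vanishes on its boundary. By (6), its energy is at least $1/\rho$. On the other hand,

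$$\int(\chi(a-z)-\chi(b-z))^2\,dz\le\varepsilon|a-b|^2\quad\text{for all }a,b\in\mathbb R^2.$$

Sum this over the edges of $L_{S_k}$ with their nonnegative weights, and use monotone convergence. We obtain $\pi/(4\rho)\le\varepsilon\{\mathcal E(u_1)+\mathcal E(u_2)\}$, which is false for small $\varepsilon$. □

### A.4 Proof of Theorem 3

Put $\alpha=\log(2M)$ and $\beta=\log(2n)$. We may assume $\alpha\beta/d\le5^{-4}$, since otherwise the bound is negative. Let $k=\lceil\sqrt{d\alpha/\beta}\,\rceil$. Then $k\le2\sqrt{d\alpha/\beta}\le d$.

Let $U$ be a uniformly random $k$-dimensional subspace, independent of everything else. Let $\sigma_U$ be uniform on the sphere of radius $\sqrt d$ in $U$. Since $\sigma=E_U\sigma_U$, every function $F$ satisfies

$$\|F\|_{L^2(\sigma)}\ge E_U\|F\|_{L^2(\sigma_U)}.$$

It is therefore enough to bound the expected minimum error in $L^2(\sigma_U)$.

Let $v$ be the projection of $w$ onto $U$. Let $g^j$ be the $j$-th fit computed from the outputs $(w-v)^\top x_i+e_i$. By Theorem 1 and Lemma 1,

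$$\|\hat f^j-g^j\|_\infty\le\Gamma:=\max_i|v^\top x_i|.$$

The law of $v$ is rotation invariant, and $E|v|\le\sqrt{k/d}$. For a uniform unit vector $\vartheta$ and $|x_i|\le\sqrt d$, we have $E\exp(t\vartheta^\top x_i)\le\exp(t^2/2)$. Hence $E\Gamma\le\sqrt{2k\beta/d}$.

Now condition on $U$, $w-v$ and the noise. This fixes the functions $g^j$, while $Z=\sqrt d\,v$ is standard normal in $U$. Identify the linear functions in $L^2(\sigma_U)$ isometrically with $U$, so that $x\mapsto w^\top x$ corresponds to $Z/\sqrt k$. Let $c_j/\sqrt k$ correspond to the orthogonal projection of $g^j$ onto these functions. Constants are orthogonal to them. So, for every $b$,

$$\|g^j(x)-b-w^\top x\|_{L^2(\sigma_U)}\ge\frac{|Z-c_j|}{\sqrt k}\ge\frac{|Z|-|Z^\top\bar c_j|}{\sqrt k},$$

where $\bar c_j\in U$ is a unit vector whose span contains $c_j$. We have $E|Z|\ge\sqrt k-1$ and $E\max_j|Z^\top\bar c_j|\le\sqrt{2\alpha}$. The expected minimum error is therefore at least

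$$1-\frac{1+\sqrt{2\alpha}}{\sqrt k}-\sqrt{\frac{2k\beta}{d}}.$$

Since $1+\sqrt{2\alpha}\le3\sqrt\alpha$, the two subtracted terms are at most $3(\alpha\beta/d)^{1/4}$ and $2(\alpha\beta/d)^{1/4}$. □

### A.5 Proof of Lemma 2

Let $V(t)$ be the minimum value of (1) for the outputs $t\,u(x_i)+e_i$. It is Lipschitz in $t$. Write $\Delta_i=\hat f_\tau(x_i)-t\,u(x_i)$, so that the residuals are $e_i-\Delta_i$. Use the fit at $t$ as a competitor at $t+s$, and let $s\downarrow0$. For almost every $t$ this gives

$$V'(t)\le\sum_iu(x_i)\psi_\tau'(e_i)+\#\{i:e_i(e_i-\Delta_i)\le0\}.\tag{7}$$

The first sum has mean zero.

To bound the count, condition on the inputs and on all noise variables except $e_i$. By Lemma 1, $\Delta_i$ is a nondecreasing 1-Lipschitz function of $e_i$. So $\{e>0:\Delta_i(e)\ge e\}$ is an interval with endpoints $0$ and $a$, for some $a\in[0,\infty]$. If $a>0$, then $\Delta_i(e)\ge a\wedge1$ for all $e\ge1$. Since the density of $e_i$ is less than one,

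$$P(0<e_i\le\Delta_i)\le a\wedge1\le\frac{E|\Delta_i|}{P(e_i\ge1)}.$$

The same argument applies to negative $e_i$. The expected count in (7) is thus at most $C_\tau\varepsilon n$.

Integrate (7) over $[0,1]$, and use $f=0$ as a competitor at $t=0$. We get

$$EV(1)\le E\sum_i\psi_\tau(e_i)+C_\tau\varepsilon n.$$

Since $\psi_\tau$ is 1-Lipschitz, we also have $V(1)\ge\sum_i\psi_\tau(e_i)-\sum_i|\Delta_i|+\lambda R(\hat f_\tau)$. Combining the two bounds proves the lemma, after enlarging $C_\tau$. □

### A.6 Proof of Lemma 3

We use induction on $p$. For $p=0$, take $F$ constant.

For the induction step, write $(a,b)=(a_p,b_p)$. Split $\xi$ into two halves according to the last sign of $\omega$. Apply the construction for the first $p-1$ pairs to each half. This gives functions $F^+$ and $F^-$ with the same distribution. Both

$$F_1=(F^+\wedge a)\vee(F^-\wedge b)\qquad\text{and}\qquad F_2=(F^+\vee b)\wedge(F^-\vee a)$$

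equal $F^+$ on $G\cap\{a>0\}$ and $F^-$ on $G\cap\{a<0\}$. Thus both have the required values on $G$. Furthermore,

$$\begin{aligned}
E\{R(F_1)+R(F_2)\}&\le E\{R(F^+\wedge a)+R(F^-\wedge b)+R(F^+\vee b)+R(F^-\vee a)\}\\
&=E\{R(F^+\wedge a)+R(F^+\vee a)\}+E\{R(F^+\wedge b)+R(F^+\vee b)\}\\
&\le2E\,R(F^+)+R(a)+R(b).
\end{aligned}$$

The equality uses the common distribution of $F^+$ and $F^-$, and both inequalities use (3). Let $F$ be whichever of $F_1,F_2$ has the smaller penalty, clipped to $[-\delta,\delta]$. □

### A.7 Proof of Theorem 4(a)

By Theorem 1, $R$ is submodular. By part 2 of Lemma 1, adding a constant to all outputs does not change the error. We therefore center the noise so that its $\tau$-quantile is zero, and we allow an arbitrary intercept in (5). Constants below depend only on $d$ and $\tau$.

**The bound $n^{-2/(d+4)}$.** Let $z$ be either a uniformly chosen training input or an independent uniform point. Condition on $z$ and the inputs, and let $\mathrm{err}(\theta)$ be the conditional expected absolute error at $z$. Put $h=\frac12n^{-1/(d+4)}$. For $\theta\in[-1,1]^{2d}$, compare

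$$q_0(x)=\theta^\top\phi(x)\qquad\text{and}\qquad q_1(x)=(\theta+\phi(z))^\top\phi(x)-d+h^2.$$

Their difference is

$$q_1(x)-q_0(x)=h^2-\sum_k\{1-\cos2\pi(x^{(k)}-z^{(k)})\}.$$

It equals $h^2$ at $z$ and is at most $h^2-\operatorname{dist}(x,z)^2$ everywhere. Let $\mu_i$ be its positive part at $x_i$. Then

$$E|\mu|^2\le h^4\{1+n(2h)^d\}\le1/8.$$

Let $B$ be the event $\hat f_\tau(z)\ge q_0(z)+h^2/2$. By Lemma 1, $B$ is increasing in the outputs. Also $q_1(x_i)\le q_0(x_i)+\mu_i$, and shifting the Gaussian output vector by $\mu$ changes any probability by at most $|\mu|$. Hence $P_{q_1}(B)\le P_{q_0}(B)+|\mu|$, and

$$\mathrm{err}(\theta)+\mathrm{err}(\theta+\phi(z))\ge\frac{h^2}2\{P_{q_0}(B)+P_{q_1}(B^c)\}\ge\frac{h^2}2(1-|\mu|).$$

Integrating over $\theta\in[-1,1]^{2d}$ gives

$$2\int_{[-2,2]^{2d}}\mathrm{err}(\theta)\,d\theta\ge2^{2d}\,\frac{h^2}2(1-|\mu|).$$

Taking expectations yields $\sup_\theta E\,\mathrm{err}(\theta)\ge ch^2$ for both choices of $z$.

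**The bound $n^{-1/d}/\log n$.** Absorb $\lambda$ into $R$, and let $\varepsilon$ be the supremum in the first display of the theorem. Let $J$ be the least integer with $2^{Jd}\ge2n$, and put $\delta=2^{-J}/8$. Then $\delta\asymp n^{-1/d}$, $J\asymp\log n$, and $J\ge2$ for large $n$.

*Step 1: pairs with small penalty.* Put $u_k(x)=(1+\cos2\pi x^{(k)})/2$ for $k=1,\dots,d$. Let $g_k^+$ and $g_k^-$ be the fits to the outputs $u_k(x_i)+e_i'$ and $-u_k(x_i)+e_i'$, where $e'$ is an independent copy of the noise. Lemma 2 gives $E\,R(g_k^\pm)\le C\varepsilon n$. Write $g_k^\pm=m_k\pm\hat u_k$.

Define 1-Lipschitz functions on $\mathbb R$ by

$$T_1(t)=t-\tfrac12,\qquad T_{j+1}(t)=|T_j(t)|-2^{-j-1}.$$

On $[0,1]$, $|T_j(t)|$ is the distance from $t$ to the odd multiples of $2^{-j}$. Away from the grid $2^{-J}\mathbb Z$, the signs of $T_1(t),\dots,T_J(t)$ determine the dyadic interval of length $2^{-J}$ that contains $t$. For $k\le d$ and $j\le J$, set

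$$a_{kj}=m_k+T_j(\hat u_k),\qquad b_{kj}=m_k-T_j(\hat u_k).$$

Consider the functional $v\mapsto R(m_k+v)+R(m_k-v)$. By (2), it is unchanged when a constant is added to $v$. By (3), it does not increase when $v$ is replaced by $|v|$. Therefore

$$R(a_{kj})+R(b_{kj})\le R(g_k^+)+R(g_k^-).\tag{8}$$

*Step 2: the pairs distinguish many inputs.* Divide $[0,1]^d$ into dyadic cubes of side $2^{-J}$, and write $u=(u_1,\dots,u_d)$. Call $i$ *good* if the following hold.

1. The point $u(x_i)$ lies in a cube contained in $[1/4,3/4]^d$, at distance at least $2\delta$ from its faces.
2. No other $u(x_{i'})$ lies in that cube.
3. For all $k$ and both signs, $|g_k^\pm(x_i)\mp u_k(x_i)|\le\delta$.

The coordinates of $u(x_i)$ are independent, with density between $2/\pi$ and $1$ on $[1/4,3/4]$. So conditions 1 and 2 hold together with probability at least $c_0=\frac12(2\pi)^{-d}$. By Markov's inequality, the expected number of indices violating condition 3 is at most $2d\varepsilon n/\delta$. If $2d\varepsilon/\delta>c_0/2$, the desired bound already holds. Otherwise the expected number of good indices is at least $c_0n/2$.

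At a good input, condition 3 gives $|m_k|+|\hat u_k-u_k|\le\delta$, and condition 1 gives $|T_j(u_k)|\ge2\delta$. So one of $a_{kj},b_{kj}$ is at least $\delta$ and the other is at most $-\delta$. The sign of $a_{kj}$ is that of $T_j(u_k)$. By condition 2, distinct good inputs have distinct sign vectors $\omega(x_i)$.

*Step 3: fitting the noise.* Condition on the inputs and on $e'$. This fixes the pairs and the good indices. For good $i$, set $\xi_{\omega(x_i)}=\delta\operatorname{sign}e_i$. Fill the other entries of $\xi$ with fresh independent variables having the same law. Lemma 3 and (8) give a function $F$ such that

$$|F|\le\delta,\qquad F(x_i)=\delta\operatorname{sign}e_i\ \text{ for good }i,\qquad E\,R(F)\le CJ\varepsilon n,$$

where the last expectation is unconditional.

For a good index, the conditional mean of $\psi_\tau(e_i)-\psi_\tau(e_i-F(x_i))$ is at least $2\tau(1-\tau)\delta-C\delta^2$. For any other index, $F(x_i)$ is independent of $e_i$. The function $t\mapsto E\psi_\tau(e_i-t)$ has derivative zero at $0$ and second derivative at most one, so the conditional mean is at least $-\delta^2/2$. Hence, for large $n$,

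$$E\sum_i\{\psi_\tau(e_i)-\psi_\tau(e_i-F(x_i))\}\ge c\delta n.\tag{9}$$

Finally, let $\hat f_\tau$ be the fit for $\theta=0$, whose outputs are the $e_i$. Since $\psi_\tau$ is 1-Lipschitz, $R\ge0$ and $\hat f_\tau$ minimizes (1),

$$\sum_i\psi_\tau(e_i)-\sum_i|\hat f_\tau(x_i)|\le\sum_i\psi_\tau(e_i-F(x_i))+R(F).$$

Taking expectations and using (9) gives $c\delta n\le\varepsilon n+CJ\varepsilon n$. Thus $\varepsilon\ge c'n^{-1/d}/\log n$. □

### A.8 Proof of Theorem 4(b)

*Step 1: the kernel.* Let $m=\lfloor1/r_n\rfloor$ and $\eta=1/m$. For large $n$ we have $m\ge3$ and $r_n\le\eta\le2r_n$. Divide the torus into $m^d\le n$ cubic cells of side $\eta$, and write $z(x)$ for the cell containing $x$. Let $L$ be the Laplacian of the nearest-neighbor graph on the cells, and let $L^+$ be its pseudoinverse. Set

$$K(x,x')=L^+_{z(x)z(x')},\qquad \nu=n\eta^d,\qquad\lambda=\nu/\eta.$$

Then $R_K(f)=\frac12f^\top Lf$ if $f$ is constant on each cell, and $R_K(f)=\infty$ otherwise. This regularizer is submodular, hence non-crossing. The optimality conditions for (1) imply that every minimizer $f$ satisfies

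$$\lambda(Lf)_z\le\sum_{i:\,z(x_i)=z}(\tau-1\{y_i<f_z\})\quad\text{for every cell }z.\tag{10}$$

*Step 2: a noise bound.* Let $H=(\lambda L+\nu I)^{-1}$. The matrix $L$ is diagonal in the Fourier basis. Its eigenvalues are $\sum_k4\sin^2(\pi j_k/m)\ge\eta^2|j|^2$, where $j$ ranges over $\mathbb Z^d\cap(-m/2,m/2]^d$. With $\Sigma_p=\sum_j(1+\eta|j|^2)^{-p}$, it follows that

$$|H_{zz'}|\le\Sigma_1/n,\qquad\nu\sum_{z'}H_{zz'}^2\le\Sigma_2/n.$$

Comparison with an integral gives $\Sigma_p\le C(\eta^{-d/2}+\eta^{p-d})$, with an extra factor $\log(1/\eta)$ when $d=2p$. Since $\eta\ge r_n$, we have $\eta^{-d/2}/n\le\eta^2$ and $\eta^{-d}/n\le1$. Therefore

$$\Sigma_1/n\le C\eta,\qquad\Sigma_2/n\le C\eta^2\log n.$$

Let $q_z$ be the value of $q$ at the center of cell $z$. For a deterministic $b>0$, put

$$\xi_z=\sum_{i:\,z(x_i)=z}(\tau-1\{y_i\le q_z+b\}),\qquad \zeta=H(\xi-E\xi).$$

Each $\zeta_z$ is a sum of $n$ independent centered variables. They are bounded by $2\Sigma_1/n$, and their total variance is at most $A\Sigma_2/n$. Bernstein's inequality and a union bound give

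$$\|\zeta\|_\infty\le t:=C\eta\log n\tag{11}$$

with probability at least $1-n^{-3}$, where $C$ does not depend on $b$.

*Step 3: comparison.* By smoothness, there is $C_1=C_1(d,A)$ such that $|q(x)-q_{z(x)}|\le C_1\eta$ and $|(Lq)_z|\le C_1\eta^2$. Choose

$$b=C_1\eta+A^2(C_1\eta+2t),$$

which is at most $1/A$ for large $n$. The two density lower bounds give

$$E\xi_z\le-\nu A^{-2}(b-C_1\eta)=-\nu(C_1\eta+2t).$$

Define $g_z=q_z+b+t+\zeta_z$. On the event (11) we have $g_z\ge q_z+b$, and

$$\lambda(Lg)_z=\lambda(Lq)_z+\xi_z-E\xi_z-\nu\zeta_z\ge\xi_z+\nu t>\xi_z.$$

Suppose that $f-g$ has a positive maximum at a cell $z$. Then $(Lf)_z\ge(Lg)_z$ and $f_z>q_z+b$. But (10) gives $\lambda(Lf)_z\le\xi_z<\lambda(Lg)_z$, a contradiction. Hence every minimizer satisfies $f\le g$, and so $f(x)\le q(x)+C\eta\log n$ for all $x$.

The same argument, applied to the outputs $-y_i$ at order $1-\tau$, gives the matching lower bound. Thus $\|\hat f_\tau-q\|_\infty\le C\eta\log n$ outside an event of probability $2n^{-3}$. On that event the error is at most $\max_i|y_i|+A$. Since $E\max_iy_i^2\le nA$, the Cauchy–Schwarz inequality bounds its contribution to the expectation by $C/n$. □
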